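\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prbl}[thm]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathrm{ind}}

\title{On convex majorants of martingales with prescribed moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pelekis, Ramon and Wang bound the tail of a sum of $n$ independent $[0,1]$-valued random variables, each with $m$ known moments, by passing to a sum that is larger in the convex order. Their construction inflates the variance by as much as $n/(4m)$. We determine how far this inflation can be reduced, allowing dependent summands whose first $m$ conditional moments are prescribed constants. For $m\geq4$, the excess variance of the least convex majorant of all such sums is bounded independently of $n$, and its worst-case value is $(\pi^2/12+o(1))/m^2$ as $m\to\infty$. The lower bound holds for every $n$, already for independent summands. Four moments are needed. If all summands have the same prescribed moments, and these do not determine the next moment, then the excess is asymptotic to an explicit multiple of $\sqrt n$ for $m=2$ and of $\log n$ for $m=3$. Under independence the first constant is halved and the logarithm disappears.
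\end{abstract}

\section{Introduction}
\subsection{Motivation and related work}

Fix an integer $m\geq2$. For $i=1,\ldots,n$, consider a non-empty class of probability laws
\[ \B_i:=\Big\{\nu \text{ on } [0,1]:\ \int x^j\,d\nu=\mu_{ij},\ j=1,\ldots,m\Big\}. \]
Call a sequence $Y=(Y_1,\ldots,Y_n)$, adapted to some filtration $(\mathcal F_i)$, \emph{admissible} if the conditional law of $Y_i$ given $\mathcal F_{i-1}$ belongs to $\B_i$ almost surely, for each $i$. Write $S_k=Y_1+\cdots+Y_k$ and $S=S_n$. Then $S_k-\E[S_k]$ is a martingale. All admissible sums have the same mean and the same variance $v=\sum_i\sigma_i^2$, where $\sigma_i^2=\mu_{i2}-\mu_{i1}^2$.

As usual, $S\leq_{cx}Z$ means that $\E[f(S)]\leq\E[f(Z)]$ for all convex $f$. If this holds for every admissible $S$, we call $Z$ a \emph{convex majorant}. Each convex majorant gives the tail bound
\begin{equation}\label{BH}
\PP[S\geq t]\leq\inf_{a<t}\frac{\E[(Z-a)_+]}{t-a}.
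\end{equation}
This form of the Bernstein-Hoeffding method \cite{Hoeffding} was used by Bentkus \cite{Bentkus}, with a binomial $Z$. It was adapted to higher moments in \cite{PRW}, by means of the following result (see the proof of Theorem 4.3 there).

\begin{thm}[Pelekis, Ramon, Wang, 2015]\label{PRWthm}
Let $X_1,\ldots,X_n$ be independent with laws in $\B_1,\ldots,\B_n$. Let $Z_1,\ldots,Z_n$ be independent with
\[ \PP[Z_i=j/m]=\binom mj\E\left[X_i^j(1-X_i)^{m-j}\right],\qquad j=0,\ldots,m. \]
Then $\sum_iX_i\leq_{cx}\sum_iZ_i$.
\end{thm}

Conditioning on one summand at a time extends this to all admissible sums. The price of using the \emph{Bernstein random variables} $Z_i$ is the excess variance
\[ \Var\Big[\sum_iZ_i\Big]-v=\frac1m\sum_{i=1}^n(\mu_{i1}-\mu_{i2}), \]
which can be as large as $n/(4m)$. Proposition 4.7 of \cite{PRW} shows, for $m=2$, that a majorant cannot in general be found inside the class. So some price has to be paid, and we ask for its size.

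\begin{prbl}\label{problem}
How small can $\Var[Z]-v$ be, if $Z$ is a convex majorant?
\end{prbl}

There is always a least convex majorant (see Kertz and R\"osler \cite{KR} for the general theory). Indeed, $t\mapsto\sup_Y\E[(S-t)_+]$ is convex, equals $\E[S]-t$ for $t\leq0$ and vanishes for $t\geq n$. Hence it equals $\E[(\Xi-t)_+]$ for some $[0,n]$-valued random variable $\Xi$, and $\Xi\leq_{cx}Z$ for every convex majorant $Z$. The answer to Problem \ref{problem} is therefore
\begin{equation}\label{V}
V:=\Var[\Xi]-v=2\int_{\mathbb R}\Big(\sup_Y\E[(S-t)_+]-\E[(S^\circ-t)_+]\Big)\,dt,
\end{equation}
where $S^\circ$ is any fixed admissible sum. Restricting to independent sequences defines a quantity $V^{\ind}\leq V$ in the same way. The supremum in (\ref{V}) is inside the integral, so the sequence may be tailored to each threshold $t$.

For a single random variable and up to four moments, least majorants are studied by H\"urlimann \cite{Hurlimann}. Khribch and Ch\'erief-Abdellatif \cite{KC} have recently found the least majorant under a tail constraint. For a single variable and many moments, rates that are powers of $1/m$ come from polynomial approximation; see Freud \cite{Freud} and Kong and Valiant \cite{KV}. Applied to each summand in turn, such estimates lose a factor that grows with $n$.

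Sums whose summands share several moments have been compared since Zolotarev \cite{Zolotarev}, and Light \cite{Light} gives exponential bounds that use higher moments. For martingales, the closest results concern normal approximation. Bolthausen \cite{Bolthausen} showed that bounded martingale differences with constant conditional variances can lose a factor $\log n$ in the Berry-Esseen theorem. Dedecker, Merlev\`ede and Rio \cite{DMR} give rates in Zolotarev's metrics. We know of no earlier bound on $V$ that is uniform in $n$ and tends to zero as $m$ grows.

\subsection{Main results}

Our first result solves Problem \ref{problem} asymptotically, in the worst case over the prescribed moments.

\begin{thm}\label{main}
There is a sequence of real numbers $\varepsilon_m\to0$ such that the following holds for all $m\geq4$ and $n\geq1$.
\begin{enumerate}
\item[(i)] For all classes $\B_1,\ldots,\B_n$ we have
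\[ V\leq\Big(\frac{\pi^2}{12}+\varepsilon_m\Big)\frac1{m^2}. \]
\item[(ii)] There are classes $\B_1,\ldots,\B_n$ for which
\[ V\geq V^{\ind}\geq\Big(\frac{\pi^2}{12}-\varepsilon_m\Big)\frac1{m^2}. \]
\end{enumerate}
\end{thm}

We prove this in Section \ref{many}. Thus an entire martingale costs, in the worst case, asymptotically no more than one summand.

The case $n=1$ also settles what can be gained by majorising each summand separately, as is done throughout \cite{PRW}. Excess variances then add up, so the best such scheme has worst-case excess $(\pi^2/12+o(1))\,n/m^2$. The Bernstein random variables therefore lose a factor of order $m$ to the best summand-wise scheme, which in turn loses a factor asymptotic to $n$.

The assumption $m\geq4$ is necessary. In Section \ref{few} we prove the following.

\begin{thm}\label{small}
Let $m\in\{2,3\}$ and $\B_1=\cdots=\B_n=\B$, where $\B$ is a fixed class with variance $\sigma^2$. Assume that
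\[ R:=\max_{\nu\in\B}\int x^{m+1}\,d\nu-\min_{\nu\in\B}\int x^{m+1}\,d\nu>0. \]
Then, as $n\to\infty$,
\begin{align*}
V&\sim\frac{2R}{3\sigma\sqrt{2\pi}}\,\sqrt n, & V^{\ind}&\sim\frac{R}{3\sigma\sqrt{2\pi}}\,\sqrt n, &&\text{if } m=2,\\
V&\sim\frac{R}{6\sigma^2\sqrt{2\pi e}}\,\log n, & V^{\ind}&=O(1), &&\text{if } m=3.
\end{align*}
\end{thm}

For example, prescribe the moments of the uniform law. The excess in Theorem \ref{PRWthm} is then $n/(6m)$. With three moments we have $\sigma^2=1/12$ and $R=1/72$, so that $V\sim\log n/(36\sqrt{2\pi e})$. With four moments $V$ is bounded.

In Section \ref{method} we return to tail bounds. There we check that (\ref{BH}) with $Z=\Xi$ is the best bound that convex test functions can give. For $\delta\in(0,1)$ set
\[ t_\delta(Z):=\inf_{a\in\mathbb R}\big\{a+\E[(Z-a)_+]/\delta\big\}, \]
so that the right hand side of (\ref{BH}) is below $\delta$ once $t>t_\delta(Z)$.

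\begin{cor}\label{threshold}
For $m\geq4$, every $n$, every admissible sum $S$ and every $\delta\in(0,1)$,
\[ 0\leq t_\delta(\Xi)-t_\delta(S)\leq\frac1m\sqrt{\frac{\pi^2/12+\varepsilon_m}{\delta}}. \]
\end{cor}

In other words, at a fixed confidence level, complete knowledge of the law of $S$ would lower the threshold given by the method by only $O(1/m)$. We do not compute $\varepsilon_m$, and we make no claim about relative errors in the far tails.

\section{Replacing one summand at a time}\label{tools}

Subtracting the means does not change $V$. Until Section \ref{lower} we therefore assume that the laws in $\B_i$ are centred and supported in an interval of length $1$ inside $[-1,1]$. The letter $C$ denotes constants, which are absolute unless we say otherwise.

For a function $f$ and a law $\nu$ write
\[ \widehat f(\omega)=\int f(x)e^{-\ii\omega x}dx,\qquad \phi_\nu(z)=\int e^{\ii zy}\,d\nu(y),\qquad d_\nu(\omega)=1-|\phi_\nu(\omega)|^2. \]
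We also use the norm $\|g\|_W=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|g|$ and the functions $e_\rho(x)=\rho/(1+\rho^2x^2)$. Note that $\|e_\rho\|_W\leq C$ for $0<\rho\leq1$.

\subsection{A Fourier estimate}

If $X,X'$ are independent with law $\nu$, then $d_\nu(\omega)=2\E[\sin^2(\omega(X-X')/2)]$. Hence $\sqrt{d_\nu}$ is even and subadditive. If $\nu$ lives on $[-1,1]$ and has variance $\sigma^2$, then $1-\cos u\geq u^2/3$ for $|u|\leq2$ gives
\begin{equation}\label{dlow}
d_\nu(\omega)\geq\tfrac23\sigma^2\omega^2,\qquad|\omega|\leq1.
\end{equation}

\begin{lemma}\label{fourier}
Take finitely many centred laws $\nu_i$ on $[-1,1]$, with total variance $s$. Set $\rho=(1+s)^{-1/2}$, $\Phi=\prod_i\phi_{\nu_i}$ and $D=\sum_id_{\nu_i}$. Let $\theta$ be smooth and supported in a closed interval $I$ of length $1$, and let $\omega_*$ minimise $D$ on $I$. Let $H$ be entire, with $|H(z)|\leq b|z-\omega_*|^r$ for $|z-\omega_*|\leq2$, where $r\in\{0,1,2,3\}$. Then
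\[ \left|\int\theta(\omega)H(\omega)\Phi(\omega)e^{\ii\omega x}\,d\omega\right|\leq C\|\theta\|_{C^2}\,b\,\rho^r\,e^{-D(\omega_*)/8}\,e_\rho(x),\qquad x\in\mathbb R. \]
If $0\in I$, we may take $\omega_*=0$.
\end{lemma}
\begin{proof}
Fix $\omega\in I$ and put $u=|\omega-\omega_*|/\rho$. By (\ref{dlow}) and the subadditivity of $\sqrt D$,
\[ \tfrac23s(\omega-\omega_*)^2\leq D(\omega-\omega_*)\leq4D(\omega). \]
Hence $D(\omega)\geq(u^2-1)/6$.

Let $X$ have law $\nu=\nu_i$ and variance $\sigma^2$, and write $d=d_\nu(\omega)$. Since $X$ is centred,
\[ |\E[Xe^{\ii\omega X}]|=|\E[X(e^{\ii\omega X}-\phi_\nu(\omega))]|\leq\sigma\sqrt d. \]
For complex $\zeta$ with $|\zeta|\leq\rho$, Taylor expansion now gives
\[ |\phi_\nu(\omega+\zeta)|\leq1-d/2+|\zeta|\sigma\sqrt d+|\zeta|^2\sigma^2\leq1-d/4+2|\zeta|^2\sigma^2. \]
Therefore $|\Phi(\omega+\zeta)|\leq e^{2-D(\omega)/4}$, and so
\[ |(H\Phi)(\omega+\zeta)|\leq Cb\rho^r(1+u)^r\,e^{-D(\omega_*)/8-u^2/48}. \]
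By Cauchy's estimates, the same bound holds for $\rho^j|(H\Phi)^{(j)}(\omega)|$, $j=1,2$. Since $\rho\leq1$, we obtain
\[ \int\left(|\theta H\Phi|+\rho^2|(\theta H\Phi)''|\right)d\omega\leq C\|\theta\|_{C^2}\,b\rho^{r+1}e^{-D(\omega_*)/8}. \]
Two integrations by parts finish the proof.
\end{proof}

\subsection{Lindeberg's identity}

Fix reference laws $\alpha_i\in\B_i$ and independent $X_i$ with these laws. Set
\[ S_k^\circ=\sum_{i\leq k}X_i,\qquad S^\circ=S_n^\circ,\qquad\Phi_k=\prod_{i>k}\phi_{\alpha_i},\qquad\rho_k=\Big(1+\sum_{i>k}\sigma_i^2\Big)^{-1/2}. \]
Comparison with an integral gives, for $r\leq3$,
\begin{equation}\label{sum}
\sum_{k=1}^n\sigma_k^2\rho_k^r\leq C\int_0^v(1+s)^{-r/2}\,ds.
\end{equation}
In particular, the sum is at most $C$ when $r=3$.

Given a Lipschitz function $f$, put $f_k(x)=\E[f(x+X_{k+1}+\cdots+X_n)]$ and
\[ u_{k,\nu}(x)=\int f_k(x+y)\,d(\nu-\alpha_k)(y),\qquad\nu\in\B_k. \]
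Let $Y$ be admissible and let $\nu_k$ be the conditional law of $Y_k$ given $\mathcal F_{k-1}$. Telescoping the terms $\E[f_k(S_k-t)]$ yields
\begin{equation}\label{lind}
\E[f(S-t)]-\E[f(S^\circ-t)]=\sum_{k=1}^n\E[u_{k,\nu_k}(S_{k-1}-t)].
\end{equation}
If $K=f''$ is integrable and $\widehat K$ has compact support, then Taylor's formula and Fourier inversion give
\begin{equation}\label{rep}
u_{k,\nu}(x)=\frac1{2\pi}\int\widehat KH_{k,\nu}\Phi_k\,e^{\ii\omega x}\,d\omega,\qquad H_{k,\nu}(z):=\frac{\phi_\nu(z)-\phi_{\alpha_k}(z)}{(\ii z)^2}.
\end{equation}
The first $m$ moments of $\nu$ and $\alpha_k$ agree, and their absolute moments of order at least $2$ are at most $\sigma_k^2$. Hence $H_{k,\nu}$ is entire and
\begin{equation}\label{taylor}
|H_{k,\nu}(z)|\leq\frac{C\sigma_k^2|z|^{m-1}}{(m+1)!},\qquad|z|\leq2.
\end{equation}

\subsection{Admissible sums cannot concentrate}

In (\ref{V}) the sequence $Y$ depends on $t$, so we cannot integrate (\ref{lind}) by Fubini's theorem. The next lemma is the substitute. Its proof bounds a concentration quantity in terms of itself, in the spirit of \cite{Bolthausen}.

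\begin{lemma}\label{spread}
Let $g$ be continuous with $\|g\|_W<\infty$, let $T\geq1$ and $0\leq k\leq n$. Then
\begin{gather}
\int\sup_Y\E\,|g(S_k/T-t)|\,dt\leq C\|g\|_W,\label{spa}\\
\int\sup_Y\big|\E[g(S_k/T-t)]-\E[g(S_k^\circ/T-t)]\big|\,dt\leq\eta_g(T),\label{spb}
\end{gather}
where $\eta_g$ depends only on $g$, and $\eta_g(T)\to0$ as $T\to\infty$.
\end{lemma}
\begin{proof}
Fix a Schwartz function $\kappa\geq0$ such that $\kappa\geq1$ on $[-1,1]$ and $\widehat\kappa$ is supported in $[-\frac12,\frac12]$. Set
\[ A_T=\max_{k\leq n}\int\sup_Y\E[\kappa(S_k/T-t)]\,dt. \]
This is finite, because $|S_k|\leq n$. Since $|g|\leq\sum_j\big(\sup_{[j,j+1]}|g|\big)\kappa(\cdot-j)$, the left hand side of (\ref{spa}) is at most $A_T\|g\|_W$.

Let $f$ be a Schwartz function with $\widehat f$ supported in $[-\frac12,\frac12]$, and apply (\ref{lind}) to $Y_1/T,\ldots,Y_k/T$. For $\nu\in\B_i$ and $|z|\leq2$ we have
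\[ |\phi_\nu(z/T)-\phi_{\alpha_i}(z/T)|\leq\frac CT\Big(\frac{\sigma_i}T\Big)^2|z|^3. \]
Use Lemma \ref{fourier} with $\theta=\widehat f$ and $r=3$, and then (\ref{sum}), both for the rescaled variables. This gives $\sum_i\|\sup_\nu|u_{i,\nu}|\|_W\leq C_f/T$. Consequently
\begin{equation}\label{boot}
\int\sup_Y\big|\E[f(S_k/T-t)]-\E[f(S_k^\circ/T-t)]\big|\,dt\leq C_fA_T/T.
\end{equation}
Taking $f=\kappa$ we get $A_T\leq\int\kappa+C_\kappa A_T/T$. Hence $A_T\leq2\int\kappa$ for $T\geq T_0:=\max\{1,2C_\kappa\}$, which proves (\ref{spa}) for such $T$. For $T<T_0$, apply the case $T_0$ to the function $g(T_0x/T)$.

By (\ref{boot}) and a dilation, (\ref{spb}) holds for every Schwartz function whose Fourier transform has compact support. Such functions approximate $g$ in the norm $\|\cdot\|_W$, and (\ref{spa}) controls the error of approximation.
\end{proof}

\section{Two, three and four moments}\label{few}

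\subsection{The order of growth}

From now on, $\theta$ is a fixed smooth even function, supported in $[-\frac12,\frac12]$, whose translates $\theta_j=\theta(\cdot-j/2)$, $j\in\mathbb Z$, sum to $1$. In particular $\theta(0)=1$. Let $\widehat\chi=\theta$, and let $M_0$ be the convolution of $x_+$ with $\chi$. Then $M_0''=\chi$, and $M_0(x)-x_+$ decreases rapidly. By (\ref{V}) and (\ref{spa}),
\begin{equation}\label{smooth}
V=2\int\sup_Y\big(\E[M_0(S-t)]-\E[M_0(S^\circ-t)]\big)\,dt+O(1),
\end{equation}
with an absolute implied constant. The same holds for $V^{\ind}$, with the supremum over independent sequences. In this section we take $f=M_0$ in (\ref{lind}).

\begin{prop}\label{order}
For all $n$ and all classes, $V\leq C\sqrt{1+v}$ if $m=2$, $V\leq C\log(2+v)$ if $m=3$, and $V\leq C$ if $m\geq4$. Moreover, $V^{\ind}\leq C$ if $m=3$.
\end{prop}
\begin{proof}
Let $r=\min\{m-1,3\}$. By (\ref{rep}), (\ref{taylor}) and Lemma \ref{fourier},
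\begin{equation}\label{ubound}
|u_{k,\nu}(x)|\leq C\sigma_k^2\rho_k^r\,e_{\rho_k}(x).
\end{equation}
The bounds on $V$ follow from (\ref{smooth}), (\ref{lind}), (\ref{spa}) and (\ref{sum}).

Now let the $Y_i$ be independent, with laws $\nu_i$. The $k$-th term of (\ref{lind}) equals $\widetilde u_k(-t)$, where $\widetilde u_k$ is given by (\ref{rep}) with $\Phi_k$ replaced by $\Phi_k\prod_{i<k}\phi_{\nu_i}$. This product has total variance $v-\sigma_k^2\geq v-1/4$. With $\rho=(1+v)^{-1/2}$, Lemma \ref{fourier} gives
\begin{equation}\label{indbound}
\sum_k|\widetilde u_k(x)|\leq Cv\rho^r\,e_\rho(x).
\end{equation}
For $m=3$ we have $v\rho^r\leq1$, and the last claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{small}}

Here constants may depend on $\B$. Note that $\sigma>0$, since $R>0$. Let $\alpha$ and $\alpha^+$ minimise and maximise the $(m+1)$-th moment over $\B$, and take every reference law to be $\alpha$. For $\nu\in\B$ put $R_\nu=\int y^{m+1}d(\nu-\alpha)\in[0,R]$; this quantity is not affected by centring. Let $\gamma$ be the standard normal density.

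Write $T=T_k=\sigma\sqrt{n-k}$. For $k<n$, formula (\ref{rep}) reads
\[ T^mu_{k,\nu}(Tx)=\frac1{2\pi}\int\theta(\xi/T)\,T^{m-1}H_{k,\nu}(\xi/T)\,\Phi_k(\xi/T)\,e^{\ii\xi x}\,d\xi. \]
By (\ref{taylor}) and (\ref{dlow}), the integrand is bounded by $C|\xi|^{m-1}e^{-\xi^2/3}$. As $T\to\infty$, we have $\Phi_k(\xi/T)\to e^{-\xi^2/2}$ and $T^{m-1}H_{k,\nu}(\xi/T)\to R_\nu(\ii\xi)^{m-1}/(m+1)!$, uniformly in $\nu$. Therefore
\begin{equation}\label{limit}
T^mu_{k,\nu}(Tx)=\frac{R_\nu}{(m+1)!}\,\gamma^{(m-1)}(x)+o(1),
\end{equation}
uniformly in $x$ and $\nu$. By (\ref{ubound}), the left hand side is at most $C/(1+x^2)$ in absolute value when $T\geq1$.

Define $g_k^+=\sup_\nu u_{k,\nu}$ and $g_k^-=\max\{u_{k,\alpha^+},0\}$. We have just shown that both functions $T^mg_k^\pm(Tx)$ converge, in the norm $\|\cdot\|_W$, to
\[ G(x):=\frac R{(m+1)!}\big(\gamma^{(m-1)}(x)\big)_+. \]
Given $t$, consider the following admissible sequence. At step $k$, use the law $\alpha^+$ if $u_{k,\alpha^+}(S_{k-1}-t)>0$, and use $\alpha$ otherwise. For this sequence the $k$-th term of (\ref{lind}) is $\E[g_k^-(S_{k-1}-t)]$. Hence the integrand in (\ref{smooth}) lies between
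\[ \sum_k\inf_Y\E[g_k^-(S_{k-1}-t)]\qquad\text{and}\qquad\sum_k\sup_Y\E[g_k^+(S_{k-1}-t)]. \]
By the two parts of Lemma \ref{spread}, the integral over $t$ of the $k$-th term of either sum is $T_k^{1-m}(\int G+o(1))$ as $n-k\to\infty$, uniformly in $k$. Terms with $n-k$ bounded contribute $O(1)$, by (\ref{ubound}) and (\ref{spa}). Thus
\[ V\sim2\Big(\int G\Big)\sum_{j=1}^{n-1}(\sigma^2j)^{(1-m)/2}. \]
Since $\int(\gamma')_+=1/\sqrt{2\pi}$ and $\int(\gamma'')_+=2/\sqrt{2\pi e}$, both formulas for $V$ follow.

It remains to treat $V^{\ind}$ for $m=2$, where we only need the first term of an Edgeworth expansion. Put $T=\sigma\sqrt{n-1}$. The proof of (\ref{limit}) applies to each $\widetilde u_k$, uniformly in $k$ and in the laws $\nu_1,\ldots,\nu_n$. It gives
\[ \sup_{\nu_1,\ldots,\nu_n}\sum_k\widetilde u_k(Tx)\longrightarrow\frac R{6\sigma^2}\big(\gamma'(x)\big)_+. \]
The convergence is dominated, by (\ref{indbound}). So (\ref{smooth}) yields $V^{\ind}\sim2TR/(6\sigma^2\sqrt{2\pi})$, as claimed. \qed

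\section{Many moments}\label{many}

To reach the scale $1/m$ we need test functions with frequencies up to almost $2m$. The reference laws may be close to lattice laws, in which case they hardly damp such frequencies. We first show that a law which is close to a coarse lattice leaves little room in its class. This will balance the freedom at each step against the damping that the step provides.

\subsection{Laws that are close to a lattice}

\begin{lemma}\label{rigid}
Fix $\tau\in(0,1)$. There are $c>0$ and $m_0$, depending only on $\tau$, such that the following holds for $m\geq m_0$. If $\alpha$ and $\nu$ are laws on an interval $[a,a+1]\subset[-1,1]$ with the same first $m$ moments, then
\[ \left|\frac{\phi_\nu(z)-\phi_\alpha(z)}{z^2}\right|\leq e^{-cm}\min_{1/2\leq\omega\leq2\tau m}d_\alpha(\omega) \]
whenever $|\operatorname{Re}z|\leq2\tau m+2$ and $|\operatorname{Im}z|\leq2$.
\end{lemma}
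\begin{proof}
Constants may depend on $\tau$, and $m$ is large. Every $\omega\in[\frac12,2\tau m]$ has an integer multiple $j\omega\in[\tau m,2\tau m]$, and $d_\alpha(j\omega)\leq j^2d_\alpha(\omega)\leq16m^2d_\alpha(\omega)$. So it suffices to prove the bound $e^{-cm}d_\alpha(\omega)$ for a given $\omega\in[\tau m,2\tau m]$.

Choose a real $x_0$ with $e^{-\ii\omega x_0}\phi_\alpha(\omega)\geq0$. Let $q(x)=1-\cos\omega(x-x_0)$ and let $\Lambda=x_0+(2\pi/\omega)\mathbb Z$ be its zero set. Then
\[ \int q\,d\alpha=1-|\phi_\alpha(\omega)|\leq d_\alpha(\omega),\qquad q(x)\geq\operatorname{dist}(x,\Lambda)^2\quad(x\in\mathbb R). \]
The interval $J=[a-\pi/\omega,\,a+1+\pi/\omega]$ contains a nearest point of $\Lambda$ to each point of $[a,a+1]$.

Fix $h\in(0,1]$ so small that $c_0:=h-\tau\sinh h>0$. For an entire function $F$, let $\|F\|$ be the maximum of $|F|$ on the filled ellipse
\[ \mathcal D=\Big\{a+\tfrac12+\big(\tfrac12+\tfrac\pi\omega\big)\cos\xi:\ \xi\in\mathbb C,\ |\operatorname{Im}\xi|\leq h\Big\}, \]
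whose foci are the endpoints of $J$. For $z$ as in the statement,
\begin{equation}\label{growth}
|e^{\ii z\zeta}|\leq Ce^{\tau m\sinh h},\qquad\zeta\in\mathcal D.
\end{equation}
Set
\[ L(F)=\int F\,d(\nu-\alpha),\qquad N=\sup_{\|F\|\leq1}|L(F)|\leq2,\qquad Q=\int q\,d(\nu+\alpha). \]

Let $\|F\|\leq1$. The $j$-th Chebyshev coefficient of $F$ on $J$ is at most $2e^{-hj}$ in absolute value (\cite{Trefethen}, Theorem 8.1). Let $F_1$ be $F$ minus its Chebyshev partial sum of degree $m$. Then $L(F)=L(F_1)$. The first two derivatives of the $j$-th Chebyshev polynomial are at most $j^2$ and $j^4$ in absolute value on $[-1,1]$, so
\[ \max_J\big(|F_1|+|F_1'|+|F_1''|\big)\leq Cm^4e^{-hm}. \]
We interpolate $F_1$ on the lattice by means of the kernel
\[ \psi(\zeta)=\Big(\frac{\sin(\omega\zeta/2)}{\omega\zeta/2}\Big)^2=\int_{-1}^1(1-|s|)e^{\ii\omega s\zeta}\,ds. \]
That is, we put
\[ F_2(\zeta)=\sum_{y\in\Lambda\cap J}\big(F_1(y)+F_1'(y)(\zeta-y)\big)\psi(\zeta-y). \]
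The function $F_1-F_2$ vanishes, together with its derivative, on $\Lambda\cap J$. The sum has at most $Cm$ terms, and $|\psi^{(j)}|\leq\omega^j$ on the real line. Hence $\max_J|F_2''|\leq Cm^7e^{-hm}$, and Taylor's formula gives
\[ |F_1(x)-F_2(x)|\leq Cm^7e^{-hm}q(x),\qquad x\in[a,a+1]. \]
Moreover, (\ref{growth}) gives $\|F_2\|\leq Cm^5e^{-c_0m}\leq1/2$. Therefore
\[ |L(F)|\leq|L(F_2)|+|L(F_1-F_2)|\leq N/2+Cm^7e^{-hm}Q. \]
Taking the supremum over $F$, we obtain $N\leq Cm^7e^{-hm}Q$.

We apply this twice. First, (\ref{growth}) gives $|L(q)|\leq N\|q\|\leq Cm^7e^{-c_0m}Q\leq Q/2$. Since $Q=2\int q\,d\alpha+L(q)$, it follows that $Q\leq4d_\alpha(\omega)$. Second, let $F(\zeta)=\zeta^2\int_0^1(1-s)e^{\ii sz\zeta}ds$. Then $L(F)=(\phi_\nu(z)-\phi_\alpha(z))/(\ii z)^2$, and (\ref{growth}) gives $|L(F)|\leq Cm^7e^{-c_0m}d_\alpha(\omega)$. This proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{main}(i)}

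We use a majorant of Beurling-Selberg type; see Vaaler \cite{Vaaler} for this method. Littmann \cite{Littmann} constructs an entire function $M_1$ of exponential type $2\pi$ such that
\[ M_1(x)\geq x_+\quad(x\in\mathbb R),\qquad\int\big(M_1(x)-x_+\big)\,dx=\frac1{24}. \]
(It is obtained from his extremal majorant of $|x|$ through $x_+=(|x|+x)/2$.) The function $M_1-M_0$ is integrable and of exponential type $2\pi$. By Bernstein's inequality in $L^1$ and the Paley-Wiener theorem \cite{Boas}, $M_1''$ is integrable and its Fourier transform is supported in $[-2\pi,2\pi]$.

Fix $\tau\in(0,1)$ and let $m$ be large. Put $\Omega=2\tau m-1$ and $\ell=2\pi/\Omega$, and use $f(x)=\ell M_1(x/\ell)$ in (\ref{lind}). Then $f\geq x_+$ and $\int(f-x_+)=\ell^2/24$. The function $K=f''$ satisfies $\|K\|_1\leq C$, and $\widehat K$ is supported in $[-\Omega,\Omega]$. From (\ref{V}), (\ref{lind}) and (\ref{spa}) we get
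\begin{equation}\label{almost}
V\leq\frac{\ell^2}{12}+C\sum_{k=1}^n\Big\|\sup_{\nu\in\B_k}|u_{k,\nu}|\Big\|_W.
\end{equation}

By (\ref{rep}), we have $u_{k,\nu}=\sum_jK*U_{k,\nu,j}$, where
\[ U_{k,\nu,j}(x)=\frac1{2\pi}\int\theta_jH_{k,\nu}\Phi_k\,e^{\ii\omega x}\,d\omega. \]
Here $j$ runs over the $O(m)$ indices for which $I_j=[\frac{j-1}2,\frac{j+1}2]$ meets $[-\Omega,\Omega]$. These intervals lie in $[-2\tau m,2\tau m]$. Since $\||K|*g\|_W\leq2\|K\|_1\|g\|_W$, it is enough to estimate the functions $U_{k,\nu,j}$.

If $|j|\leq1$, then $0\in I_j$. Lemma \ref{fourier} with $r=3$, together with (\ref{taylor}) and (\ref{sum}), gives
\[ \sum_k\Big\|\sup_\nu|U_{k,\nu,j}|\Big\|_W\leq\frac{C\,2^m}{(m+1)!}\sum_k\sigma_k^2\rho_k^3\leq\frac{C\,2^m}{(m+1)!}. \]

If $|j|\geq2$, put $\beta_k=\min\{d_{\alpha_k}(\omega):\frac12\leq\omega\leq2\tau m\}\in[0,1]$. On $I_j$ we have $\sum_{i>k}d_{\alpha_i}\geq\sum_{i>k}\beta_i$. By Lemma \ref{rigid}, we may apply Lemma \ref{fourier} with $r=0$ and $b=e^{-cm}\beta_k$. This gives
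\[ \sum_k\Big\|\sup_\nu|U_{k,\nu,j}|\Big\|_W\leq Ce^{-cm}\sum_k\beta_k\exp\Big(-\frac18\sum_{i>k}\beta_i\Big)\leq Ce^{-cm}, \]
because the last sum is at most $e^{1/8}\int_0^\infty e^{-s/8}ds$.

Inserting both estimates in (\ref{almost}), we find that
\[ V\leq\frac{\pi^2}{3(2\tau m-1)^2}+Cme^{-cm}+\frac{C\,2^m}{(m+1)!} \]
for all large $m$, whatever $n$ and the classes may be. Let $m\to\infty$ and then $\tau\uparrow1$. The finitely many remaining values $m\geq4$ are covered by Proposition \ref{order}. \qed

\subsection{Proof of Theorem \ref{main}(ii)}\label{lower}

We return to laws on $[0,1]$. The idea is to build one class that contains, for every translate of a lattice of span slightly below $\pi/m$, a law that is almost supported on that translate.

Fix $\tau>1$ and put $\ell=\pi/(\tau m)$. Let $\vartheta(x)=\arccos(2x-1)$. Since $|\vartheta'(1/2)|=2$, we can fix a smooth probability density $w$, compactly supported in $(0,1)$, such that $|\vartheta'|\leq2\tau'$ on its support for some $\tau'<\tau$. Implied constants depend only on $\tau$ and $w$.

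For real $a$, define the measure $w_a=\ell\sum_{k\in\mathbb Z}w(a+k\ell)\delta_{a+k\ell}$. By Poisson summation,
\begin{align*}
\epsilon_j(a)&:=\int\cos(j\vartheta)\,dw_a-\int\cos(j\vartheta)\,w\,dx\\
&=\sum_{k\neq0}e^{2\pi\ii ka/\ell}\int w(x)\cos(j\vartheta(x))\,e^{-2\ii\tau mkx}\,dx.
\end{align*}
Let $0\leq j\leq m$. On the support of $w$, the phases $\pm j\vartheta(x)-2\tau mkx$ have first derivative at least $2(\tau-\tau')m|k|$ in absolute value, and their higher derivatives are $O(m)$. Five integrations by parts give $\epsilon_j(a)=O(m^{-5})$, uniformly in $a$ and $j$.

Let $\lambda$ be the arcsine law on $[0,1]$, under which $\vartheta$ is uniform on $[0,\pi]$. With $\eta=m^{-3}$, define
\begin{align*}
\alpha&=(1-\eta)\,w\,dx+\eta\lambda,\\
\nu_a&=(1-\eta)\,w_a+\Big[\eta-(1-\eta)\Big(\epsilon_0(a)+2\sum_{j=1}^m\epsilon_j(a)\cos j\vartheta\Big)\Big]\lambda.
\end{align*}
For large $m$, the expression in square brackets lies in $[0,2\eta]$. By orthogonality, $\nu_a$ and $\alpha$ give the same integral to $\cos j\vartheta$ for $0\leq j\leq m$. These functions span the polynomials of degree at most $m$. So $\nu_a$ is a probability law, and it belongs to the class $\B_1$ determined by $\alpha$. Note also that $\nu_{a+\ell}=\nu_a$.

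Consider
\[ u(t)=\int(x-t)_+\,d(\nu_{t+\ell/2}-\alpha)(x). \]
This vanishes for $t\notin[0,1]$. For $t\in[0,1]$, apply the Euler-Maclaurin formula for the midpoint rule to $y\mapsto yw(t+y)$ on $[0,\infty)$. It gives, uniformly in $t$,
\begin{align*}
u(t)&=(1-\eta)\Big(\ell\sum_{k\geq0}(k+\tfrac12)\ell\;w\big(t+(k+\tfrac12)\ell\big)-\int_0^\infty yw(t+y)\,dy\Big)+O(\eta)\\
&=\frac{\ell^2}{24}\,w(t)+O(m^{-3}).
\end{align*}

Now let $X_1,\ldots,X_n$ be independent, where $X_1$ has law $\alpha$ and the others take values in $\ell\mathbb Z\cap[0,1]$ but are otherwise arbitrary. Let $\B_i$ be the class determined by $X_i$, and put $S'=X_2+\cdots+X_n\in\ell\mathbb Z$. At the threshold $t$, replace the law of $X_1$ by $\nu_{t+\ell/2}$. By periodicity, this changes $\E[(X_1+S'-t)_+]$ by $\E[u(t-S')]$. Hence
\[ V^{\ind}\geq2\int\E[u(t-S')]\,dt=2\int u(t)\,dt=\frac{\pi^2}{12\tau^2m^2}-O(m^{-3}), \]
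uniformly in $n$. Let $m\to\infty$ and then $\tau\downarrow1$. \qed

Since $X_2,\ldots,X_n$ are arbitrary lattice variables, the example allows $v$ to be of order $n$.

\section{Consequences for the Bernstein-Hoeffding method}\label{method}

The first statement is the argument of \cite{PRW}, Corollary 3.5, applied to the whole sum. It explains why $\Xi$ marks the limit of the method.

\begin{prop}
Let $\E[S]<t<n$. Then
\[ \inf_f\sup_Y\frac{\E[f(S)]}{f(t)}=\inf_{a<t}\frac{\E[(\Xi-a)_+]}{t-a}, \]
where $f$ ranges over the convex functions $f:[0,\infty)\to[0,\infty)$ that are non-decreasing on $[t,\infty)$ and satisfy $f(t)>0$.
\end{prop}
\begin{proof}
The choice $f(x)=(x-a)_+$ shows that the left hand side is at most the right hand side. Conversely, $f$ lies above the positive part of its right tangent at $t$. If this tangent has positive slope, then $f(x)/f(t)\geq(x-a)_+/(t-a)$ for some $a<t$. If it is horizontal, then $f/f(t)\geq1$, whereas the right hand side is at most $1$, as we see by letting $a\to-\infty$.
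\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
The first inequality follows from $S\leq_{cx}\Xi$. By Strassen's theorem \cite{Strassen}, this relation also allows us to couple the two variables so that $\E[\Xi\,|\,S]=S$. Then $\E[(\Xi-S)^2]=V$. We use the standard dual formula \cite{FS}
\[ t_\delta(Z)=\sup\{\E[ZU]:\ 0\leq U\leq1/\delta,\ \E[U]=1\}. \]
Every such $U$ satisfies $\E[U^2]\leq1/\delta$. Hence $t_\delta(\Xi)-t_\delta(S)\leq\sqrt{V/\delta}$ by the Cauchy-Schwarz inequality, and Theorem \ref{main}(i) completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bentkus} V. Bentkus, On Hoeffding's inequalities, \emph{Ann. Probab.} 32 (2004), 1650--1673.
\bibitem{Boas} R. P. Boas, \emph{Entire Functions}, Academic Press, 1954.
\bibitem{Bolthausen} E. Bolthausen, Exact convergence rates in some martingale central limit theorems, \emph{Ann. Probab.} 10 (1982), 672--688.
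\bibitem{DMR} J. Dedecker, F. Merlev\`ede, E. Rio, Rates of convergence for minimal distances in the central limit theorem under projective criteria, \emph{Electron. J. Probab.} 14 (2009), 978--1011.
\bibitem{FS} H. F\"ollmer, A. Schied, \emph{Stochastic Finance}, 3rd ed., de Gruyter, 2011, Section 4.4.
\bibitem{Freud} G. Freud, \"Uber einseitige Approximation durch Polynome I, \emph{Acta Sci. Math. (Szeged)} 16 (1955), 12--28.
\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{Hurlimann} W. H\"urlimann, Extremal moment methods and stochastic orders, \emph{Bol. Asoc. Mat. Venez.} 15 (2008), nos. 1 and 2.
\bibitem{KR} R. P. Kertz, U. R\"osler, Stochastic and convex orders and lattices of probability measures, with a martingale interpretation, \emph{Israel J. Math.} 77 (1992), 129--164.
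\bibitem{KC} E. M. Khribch, B.-E. Ch\'erief-Abdellatif, Convex order under a tail envelope, arXiv:2612.04017.
\bibitem{KV} W. Kong, G. Valiant, Spectrum estimation from samples, \emph{Ann. Statist.} 45 (2017), 2218--2247.
\bibitem{Light} B. Light, Concentration inequalities using higher moments information, arXiv:2006.05130.
\bibitem{Littmann} F. Littmann, Entire majorants via Euler-Maclaurin summation, \emph{Trans. Amer. Math. Soc.} 358 (2006), 2821--2836.
\bibitem{PRW} C. Pelekis, J. Ramon, Y. Wang, On the Bernstein-Hoeffding method, arXiv:1503.02284.
\bibitem{Strassen} V. Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36 (1965), 423--439.
\bibitem{Trefethen} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, 2013.
\bibitem{Vaaler} J. D. Vaaler, Some extremal functions in Fourier analysis, \emph{Bull. Amer. Math. Soc.} 12 (1985), 183--216.
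\bibitem{Zolotarev} V. M. Zolotarev, On the closeness of the distributions of two sums of independent random variables, \emph{Teor. Veroyatnost. i Primenen.} 10 (1965), 519--526.
\end{thebibliography}

\end{document}
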